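# Mathematical programs with equilibrium constraints under rescaling: Fritz John points, complementary sequences and cone continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying each constraint of a mathematical program with equilibrium constraints (MPEC) by a positive function changes neither the feasible set nor the M-stationary points. It can, however, change the sequential optimality condition MPEC-AKKT and its companion constraint qualification MPEC-CCP. We study how large this change can be.

For $C^2$ constraints with nonzero active gradients at a given feasible point, a single rescaling makes MPEC-AKKT equivalent to the Fritz John condition, for all objectives and at all nearby feasible points. In the other direction, a sequence passes the approximate stationarity test with regular normals in every $C^1$ rescaling if and only if it has asymptotically complementary multipliers. For nonlinear programs these are the CAKKT sequences. The same equivalence holds for points under a dimension condition, and can fail without it.

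For smooth systems whose active gradients have the incidence pattern of a graph, quasinormality of the active equations yields a rescaling that satisfies MPEC-CCP. For general gradients this is false. Finally, for definable data, we weaken the constraint qualification needed by the exactly solved Kanzow–Schwartz relaxation.

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le H(x)\perp G(x)\ge 0, \tag{1}$$

where $f,g,h,H,G$ are $C^1$ functions on $\mathbb R^n$ with $1,p,q,m,m$ components. The case $m=0$ is a nonlinear program (NLP).

Numerical methods stop when a stationarity equation holds approximately. For NLPs, the limit points of this test are described by the AKKT condition [1]. The cone-continuity property (CCP) is the weakest constraint qualification (CQ) under which AKKT implies KKT [3]. The stronger condition CAKKT also requires the products of multipliers and constraint values to tend to zero [6], and its companion CQ is studied in [4].

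Ramos [13] introduced MPEC-AKKT and MPEC-CCP, which play the roles of AKKT and CCP for M-stationarity. The theory was extended in [2, 12]. One argument for these conditions is that they are stronger than the Fritz John condition; see [12, Lemma 3.4 and Example 3.5].

Our starting point is a feature shared by three examples of [13].

- Example 3.1 shows that MPEC-AKKT does not imply AKKT for (1) viewed as an NLP. Its active constraints are $\pm x_2\exp(\mp x_1x_2)$.
- Example 3.2 refutes the converse. It uses $x_1$ and $x_1x_2$ near $(0,1)$.
- Example 4.2 shows that pseudonormality does not imply MPEC-CCP. It uses $\pm x_1$ and $x_1(1-x_1x_2^2)$.

Each is a linear system whose constraints have been multiplied by positive functions. This suggests a question: *how much can such a rescaling weaken MPEC-AKKT, and what survives all rescalings?*

At one extreme, all the strength beyond Fritz John can be lost. This happens locally for every $C^2$ system with nonzero active gradients (Theorem 3.2). At the other extreme, what survives is complementarity. This holds for sequences tested with regular normals (Theorem 3.3), and for points when there are enough variables (Theorem 3.4). Thus CAKKT can be derived from AKKT by an invariance requirement.

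Multiplication by positive functions is a standard equivalence in the singularity theory of constraints [8]. It also appears in the example of [5] that separates quasinormality from constant positive linear dependence. To our knowledge, its effect on sequential optimality conditions has not been determined before, even for NLPs.

Section 2 fixes the notation, and Section 3 treats the two extremes. Section 4 draws consequences for CQs and asks when a rescaling can restore MPEC-CCP. Section 5 gives an algorithmic application, and Section 6 concludes.

## 2 Preliminaries and basic assumptions

Norms are Euclidean, and $a\circ b$ is the componentwise product. As in [13], we write the feasible set as $\Omega=F^{-1}(\Lambda)$, where

$$F=(g,h,-H_1,-G_1,\dots,-H_m,-G_m),\qquad \Lambda=\mathbb R_-^p\times\{0\}^q\times\mathcal C^m,$$

and $\mathcal C=\{c\in\mathbb R^2:c\le0,\ c_1c_2=0\}$. A pair of coordinates of $z\in\Lambda$ belonging to a factor $\mathcal C$ is *biactive* if both vanish.

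The regular normal cone $\widehat N_\Lambda(z)$ consists of the vectors $\gamma$ with $\gamma\circ z=0$ that are nonnegative on the first $p$ coordinates and on all biactive pairs. The limiting normal cone $N_\Lambda(z)$ also allows, on each biactive pair, any two entries with zero product [13, Section 2]. Two facts follow.

**(N1)** $\widehat N_\Lambda(z)$ is a convex polyhedral cone, and $N_\Lambda(z)$ is a finite union of such cones. Membership of $\gamma$ depends only on the signs of the entries of $\gamma$ and $z$. It is preserved when entries of $\gamma$ are replaced by zero.

**(N2)** $N_\Lambda(z')\subset N_\Lambda(z)$ for $z'\in\Lambda$ near $z$. Each $\gamma\in N_\Lambda(z)$ lies in $\widehat N_\Lambda(z')$ for points $z'\in\Lambda$ arbitrarily near $z$.

For $x^*\in\Omega$, put $E(x^*)=\{j:F_j(x^*)=0\}$ and $N(x^*)=N_\Lambda(F(x^*))$. Define

$$\mathcal M(x^*)=\nabla F(x^*)^\top N(x^*),\qquad \mathcal A(x^*)=\{\lim \nabla F(x^k)^\top\gamma^k:\ x^k\to x^*,\ \gamma^k\in N(x^*)\}.$$

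Let $\mathcal A^c(x^*)$ be the set of those limits that can be obtained with $\gamma^k\circ F(x^k)\to0$. We omit the point when it is clear.

**Definition 2.1.** A feasible point $x^*$ is *M-stationary*, *MPEC-AKKT* or *complementary MPEC-AKKT* if $-\nabla f(x^*)$ belongs to $\mathcal M$, $\mathcal A$ or $\mathcal A^c$, respectively. *MPEC-CCP* means $\mathcal A=\mathcal M$, and *complementary regularity* means $\mathcal A^c=\mathcal M$.

By (N2), MPEC-AKKT and MPEC-CCP agree with the definitions in [13]. For $m=0$, the two complementary notions are CAKKT and CAKKT-regularity.

A nonzero $\gamma\in N(x^*)$ with $\nabla F(x^*)^\top\gamma=0$ is an *abnormal multiplier*. If one exists, we call $x^*$ *degenerate*. Otherwise, MPEC-GMFCQ holds. A *Fritz John point* is a feasible point that is M-stationary or degenerate.

### 2.1 Rescalings

**Definition 2.2.** A *rescaling* of $F$ is a map $F^\phi$ with components $e^{\phi_j}F_j$, where each $\phi_j:\mathbb R^n\to\mathbb R$ is $C^1$. We call it a $C^r$ rescaling if $\phi$ is $C^r$. Its cone $\mathcal A$ is denoted by $\mathcal A_\phi$.

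Rescaling preserves signs, so it preserves $\Omega$ and $N(x^*)$. With $\tilde\gamma_j=e^{-\phi_j(x)}\gamma_j$, we have $\tilde\gamma\circ F^\phi(x)=\gamma\circ F(x)$ and

$$\nabla F^\phi(x)^\top\tilde\gamma=\nabla F(x)^\top\gamma+\sum_j\gamma_jF_j(x)\nabla\phi_j(x). \tag{2}$$

By (N1), $\tilde\gamma$ and $\gamma$ belong to the same normal cones.

**Lemma 2.1.** *The cones $\mathcal M$ and $\mathcal A^c$, and degeneracy, are invariant under rescaling. Moreover, $\mathcal M\subset\mathcal A^c\subset\mathcal A_\phi$ for every $\phi$, with equalities at nondegenerate points.*

*Proof.* The last sum in (2) vanishes at $x=x^*$ and tends to zero along complementary sequences. This gives the invariance and the inclusions. At a nondegenerate point, the multipliers defining an element of $\mathcal A_\phi$ are bounded, since otherwise a normalized subsequence would converge to an abnormal multiplier. Hence $\mathcal A_\phi\subset\mathcal M$. □

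Call a sequence *sparse* if $0<\|x^{k+1}-x^*\|\le\|x^k-x^*\|/4$ for all $k$. Every sequence that converges to $x^*$ and avoids $x^*$ has a sparse subsequence.

**Lemma 2.2.** *If $\{x^k\}$ is sparse and $a^k\to a$ in $\mathbb R^n$, some $C^1$ function $\varphi$ satisfies $\nabla\varphi(x^k)=a^k$ for all $k$.*

*Proof.* Let $\chi$ be smooth, supported in the unit ball and equal to one near zero. With $r_k=\|x^k-x^*\|/2$, take

$$\varphi(x)=\langle a,x\rangle+\sum_k\chi\big((x-x^k)/r_k\big)\langle a^k-a,x-x^k\rangle .$$

The terms have disjoint supports and $C^1$ norms of order $\|a^k-a\|$. Hence the series converges in $C^1$. □

## 3 The sequential optimality condition under rescaling

### 3.1 Collapse to the Fritz John condition

We begin with an alternative that needs only $C^1$ data. Consider the following property of $x^*\in\Omega$:

$$\forall\varepsilon>0\ \exists\delta>0:\quad \|\gamma\circ F(x)\|\le\varepsilon\|\nabla F(x)^\top\gamma\|\quad\text{for }\|x-x^*\|\le\delta,\ \gamma\in N(x^*). \tag{3}$$

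**Theorem 3.1.** *If (3) holds, then $\mathcal A_\phi=\mathcal A^c$ for every rescaling. If (3) fails, then $\mathcal A_\phi=\mathbb R^n$ for some rescaling of a single constraint.*

*Proof.* Assume (3), and suppose that the left side of (2) converges along a sequence $(x^k,\gamma^k)$ with $x^k\to x^*$ and $\gamma^k\in N(x^*)$. The last sum in (2) is $o(\|\nabla F(x^k)^\top\gamma^k\|)$, so $\nabla F(x^k)^\top\gamma^k$ is bounded. By (3), $\gamma^k\circ F(x^k)\to0$. The limit therefore lies in $\mathcal A^c$.

If (3) fails, there are $\varepsilon>0$, $x^k\to x^*$ and $\gamma^k\in N(x^*)$ with

$$\|\gamma^k\circ F(x^k)\|>\varepsilon\|b^k\|,\qquad b^k:=\nabla F(x^k)^\top\gamma^k.$$

In particular, $x^k\ne x^*$. Normalize so that the largest entry of $\gamma^k\circ F(x^k)$ has modulus one. Along a subsequence, $\{x^k\}$ is sparse, $b^k$ converges, and $\gamma_j^kF_j(x^k)=\sigma\in\{-1,1\}$ for fixed $j$ and $\sigma$.

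Choose unit vectors $w^k$ having every unit vector as a cluster point. Lemma 2.2 gives $\phi_j$ with $\nabla\phi_j(x^k)=\sigma(w^k/k-b^k)$. Put $\phi_i=0$ for $i\ne j$. Then (2) equals $w^k/k$ at $x^k$. Multiplying the multipliers by $k$ shows that $\mathcal A_\phi$ contains every unit vector. □

For more regular data, the collapse can be arranged at all nearby degenerate points at once.

**Theorem 3.2.** *Let $F$ be of class $C^{r+1}$, $1\le r\le\infty$, and let $x^*\in\Omega$. Assume that $\nabla F_j(x^*)\ne0$ for all $j\in E(x^*)$.*

*(a) There are a neighborhood $U$ of $x^*$ and a $C^r$ rescaling such that $\mathcal A_\phi(\bar x)=\mathbb R^n$ at every degenerate $\bar x\in\Omega\cap U$. Hence, for every $C^1$ objective, the MPEC-AKKT points of the rescaled problem in $U$ are exactly the Fritz John points in $U$.*

*(b) If $F$ is analytic and $x^*$ is degenerate, then $\mathcal A_\phi(x^*)=\mathbb R^n$ for some $\phi$ that is analytic near $x^*$.*

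*Proof.* **Step 1: a normal form.** Choose a unit vector $e$ orthogonal to none of the active gradients. After a rigid motion, $x^*=0$ and $e$ is the last coordinate vector. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$.

For $j\in E(x^*)$, the zero set of $F_j$ is locally a graph $t=\eta_j(y)$ of class $C^{r+1}$. Thus

$$F_j(y,t)=u_j(y,t)(t-\eta_j(y)),\qquad u_j(y,t)=\int_0^1\partial_tF_j\big(y,\eta_j(y)+\tau(t-\eta_j(y))\big)\,d\tau .$$

The function $u_j$ is $C^r$ and nonzero near the origin. Rescale with $-\log|u_j|$, extended by a cutoff, and call the result $F$ again. On an open neighborhood $U$ of the origin we now have

$$F_j(y,t)=\sigma_j(t-\eta_j(y)),\qquad j\in E(x^*), \tag{4}$$

with constants $\sigma_j\ne0$. We take $U$ so small that the other components do not vanish on it. The gradients of the functions (4) do not depend on $t$.

**Step 2: proof of (a).** Let $Z$ be the set of degenerate points in $\Omega\cap U$, and assume it is nonempty. Choose a sequence $(\bar x^k,w^k)$ in $Z\times S^{n-1}$ having every element of this set as a cluster point. Let $\gamma^k$ be an abnormal multiplier at $\bar x^k$, and fix $j(k)$ with $\gamma^k_{j(k)}\ne0$.

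Put $x^k=\bar x^k+\tau_ke$, with $0<\tau_k<1/k$. By (4), we can choose $\tau_k$ so that the points $x^k$ are distinct, lie in $U$, and have no zero component in $F(x^k)$. Also by (4),

$$\nabla F(x^k)^\top\gamma^k=0,\qquad \langle\gamma^k,F(x^k)\rangle=\tau_k\sum_j\gamma_j^k\sigma_j=0 .$$

Each $x^k$ is infeasible. If $q+m>0$, this is because every point of $\Lambda$ has a zero component. If $q=m=0$, then $\gamma^k\ge0$, and the second identity rules out $F(x^k)<0$.

All cluster points of $\{x^k\}$ lie in the closed set $\Omega$. We can therefore choose pairwise disjoint closed balls $B_k$, centered at $x^k$ and disjoint from $\Omega$. Take a smooth function $\beta_k$ supported in $B_k$, with $C^k$ norm at most $2^{-k}$, such that

$$\gamma^k_{j(k)}F_{j(k)}(x^k)\nabla\beta_k(x^k)\quad\text{is a positive multiple of }w^k.$$

The functions $\phi_j=\sum_{k:j(k)=j}\beta_k$ are $C^\infty$. By (2), $w^k\in\nabla F^\phi(x^k)^\top N(\bar x^k)$.

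Given $\bar x\in Z$ and a unit vector $w$, pass to a subsequence with $(\bar x^k,w^k)\to(\bar x,w)$. Then $x^k\to\bar x$, and $N(\bar x^k)\subset N(\bar x)$ eventually by (N2). Hence $w\in\mathcal A_\phi(\bar x)$. Lemma 2.1 handles the nondegenerate points.

**Step 3: proof of (b).** The rescaling of Step 1 is now analytic near the origin. Let $\gamma$ be an abnormal multiplier there, with $\gamma_j\ne0$. By (4), $\langle\gamma,F\rangle$ is a function $\psi(y)$ of $y$ alone, and $\nabla\psi(0)=0$. Take $\phi_j=\|y\|^2/2$ and $\phi_i=0$ for $i\ne j$.

Fix a small $t>0$, and replace $\gamma_j$ by $\gamma_j+\delta$. For small $|\delta|$, the multiplier remains in $N(x^*)$. At $(y,t)$, the right side of (2) becomes

$$W(y,\delta)=(\nabla\psi(y),0)+\delta\nabla F_j(y,t)+(\gamma_j+\delta)F_j(y,t)\,(y,0).$$

We have $W(0,0)=0$. The Jacobian there is block triangular, with diagonal blocks $\nabla^2\psi(0)+\gamma_j\sigma_jtI$ and $\sigma_j$. It is invertible for all sufficiently small $t>0$. So $W$ takes values in every direction at arguments arbitrarily near $(0,0)$. Letting $t\downarrow0$ gives $\mathcal A_\phi(x^*)=\mathbb R^n$. □

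*Remark 1.* If $F$ is affine and no component is identically zero, Step 2 applies directly with $U=\mathbb R^n$. The collapse is then global, although $F^\phi$ and $F$ agree to infinite order at every feasible point.

**Example 3.1** (Both hypotheses of Theorem 3.2 are needed). For $g(x)=x^3$ on $\mathbb R$, the origin is degenerate and (3) holds. Thus $\mathcal A_\phi=\mathbb R_+$ for every $\phi$.

In $\mathbb R^2$, consider the $C^1$ constraints $g=(-x_2,\ x_2-x_1\|x\|^{1/2},\ -x_1)$. The origin is degenerate, and all three gradients are nonzero there. For $\gamma\ge0$ and small $x$, the vector $w=\nabla g(x)^\top\gamma$ satisfies

$$-w_1\ge\gamma_2\|x\|^{1/2}+\gamma_3,\qquad \gamma_1\le|w_2|+2\gamma_2.$$

So $\|\gamma\circ g(x)\|=O(\|x\|^{1/2}\|w\|)$, and (3) holds. Hence $\mathcal A_\phi=\mathcal M=\{w:w_1\le0\}$ for every $\phi$.

### 3.2 What every rescaling accepts

By (N2), MPEC-AKKT can always be certified with regular normals; see also [13, Remark 2]. We use the test in this form.

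**Definition 3.1.** Let $(x^k,z^k)\to(x^*,F(x^*))$ with $z^k\in\Lambda$. The rescaling $F^\phi$ *accepts* this sequence if

$$\operatorname{dist}\big(-\nabla f(x^k),\ \nabla F^\phi(x^k)^\top\widehat N_\Lambda(z^k)\big)\to0.$$

Only the signs of $z^k$ matter, so it need not be rescaled. Note that each rescaling may use its own multipliers.

**Theorem 3.3.** *A sequence $(x^k,z^k)$ is accepted by every $C^1$ rescaling if and only if there are $\gamma^k\in\widehat N_\Lambda(z^k)$ with*

$$\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k\to0,\qquad \gamma^k\circ F(x^k)\to0. \tag{5}$$

*In particular, for NLPs, the CAKKT sequences are exactly the sequences that are AKKT in every rescaling.*

*Proof.* Sufficiency follows from (2). For necessity, consider the convex polyhedral cones

$$K_k=\{(\nabla F(x^k)^\top\gamma,\ \gamma\circ F(x^k)):\gamma\in\widehat N_\Lambda(z^k)\}.$$

If (5) cannot be satisfied, the distance from $(-\nabla f(x^k),0)$ to $K_k$ is at least some $\varepsilon>0$ along a subsequence. If $x^k=x^*$ infinitely often in this subsequence, the second component of $K_k$ vanishes for all large such $k$, and $F$ itself does not accept the sequence. So assume that the subsequence is sparse.

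Projection onto $K_k$ gives unit vectors $(d^k,c^k)$ in the polar cone of $K_k$ with $\langle\nabla f(x^k),d^k\rangle\le-\varepsilon$. Pass to a subsequence on which they converge. The limit of $d^k$ is nonzero, so Lemma 2.2 provides functions $\phi_j$ with

$$\nabla\phi_j(x^k)=c_j^k\,d^k/\|d^k\|^2 .$$

For every $\gamma\in\widehat N_\Lambda(z^k)$, identity (2) gives

$$\langle\nabla F^\phi(x^k)^\top\tilde\gamma,d^k\rangle=\langle\nabla F(x^k)^\top\gamma,d^k\rangle+\langle\gamma\circ F(x^k),c^k\rangle\le0.$$

Since $\|d^k\|\le1$, it follows that $\|\nabla f(x^k)+\nabla F^\phi(x^k)^\top\tilde\gamma\|\ge\varepsilon$. Thus $F^\phi$ does not accept the sequence. □

Regular and limiting normals define the same MPEC-AKKT points. They are not interchangeable in Theorem 3.3.

**Example 3.2** (Limiting normals). In $\mathbb R^3$, take

$$f=x_3,\qquad h=(x_1,\ x_1+x_2),\qquad H=x_2-x_1x_3,\qquad G=x_2.$$

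Let $x^k=(t_k,0,0)$ with $t_k\downarrow0$, and $z^k=0$. In any rescaling, the gradients of $h_1,h_2,H,G$ at $x^k$ are positive multiples of $e_1+o(1)$, $e_1+e_2+o(1)$, $e_2-t_ke_3$ and $e_2$.

The first two and $e_3$ form a basis for large $k$. Hence the first two form a basis together with one of the last two. The stationarity equation can therefore be solved exactly with a multiplier in $N_\Lambda(0)$.

However, no multipliers $(\lambda_1^k,\lambda_2^k,u^k,v^k)\in N_\Lambda(0)$ satisfy (5). They would give $t_k\lambda_2^k\to0$, $\lambda_2^k-u^k-v^k\to0$ and $1+t_ku^k\to0$. This is impossible because $u^kv^k\ge0$.

For points, each rescaling may also use its own sequence. The conclusion survives when there are enough variables.

**Theorem 3.4.** *If $\dim\operatorname{span}\mathcal A^c(x^*)+|E(x^*)|<n$, then*

$$\bigcap_\phi\mathcal A_\phi(x^*)=\mathcal A^c(x^*).$$

*It suffices to take the intersection over linear functions $\phi$.*

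*Proof.* One inclusion is in Lemma 2.1. Let $w\in\mathcal A_\phi$ for every linear $\phi$. Choose orthonormal vectors $v_j$, $j\in E$, orthogonal to $w$ and to $\mathcal A^c$. For each $k$, use the rescaling $\phi_j(x)=k\langle v_j,x\rangle$, $j\in E$. By (2), we can choose $x^k\to x^*$ and $\gamma^k\in N(x^*)$ such that

$$b^k+k\sum_{j\in E}\gamma_j^kF_j(x^k)v_j\to w,\qquad b^k:=\nabla F(x^k)^\top\gamma^k.$$

Put $\alpha_k=1/(1+\|b^k\|)$. Along a subsequence, $(\alpha_k,\alpha_kb^k)\to(\alpha,b)$ with $\alpha+\|b\|=1$. Then

$$k\sum_{j\in E}\alpha_k\gamma_j^kF_j(x^k)v_j\to\alpha w-b .$$

Hence $\alpha_k\gamma^k\circ F(x^k)\to0$, and so $b\in\mathcal A^c$. The vector $\alpha w-b$ lies in the span of the $v_j$ and is orthogonal to it. Thus $b=\alpha w$, which forces $\alpha>0$ and $w\in\mathcal A^c$. □

The dimension condition can always be met by adding $|E|+1$ variables that do not occur in (1), on which the weights may depend. Example 4.1 shows that it cannot simply be omitted.

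*Remark 2.* Every local minimizer admits a sequence satisfying (5), by the penalty argument of [6, 13]. Let $x^k$ minimize $f(x)+\|x-x^*\|^2+k\operatorname{dist}(F(x),\Lambda)^2$ on a small closed ball around $x^*$. Then $x^k\to x^*$, and the last term tends to zero. Let $z^k$ be a nearest point of $\Lambda$ to $F(x^k)$, and put $\gamma^k=2k(F(x^k)-z^k)\in\widehat N_\Lambda(z^k)$. Optimality gives the first limit in (5), and $\gamma^k\circ z^k=0$ gives the second.

*Remark 3.* Suppose that no pair is biactive at $x^*$, as in Examples 3.1 and 3.2 of [13]. Then MPEC-AKKT holds in all rescalings if and only if AKKT holds in all rescalings of the NLP with constraints $g\le0$, $h=0$, $H,G\ge0$ and $H_iG_i=0$.

Indeed, if $H_i$ is the active member of a pair, then $H_iG_i$ is locally a rescaling of $H_i$. The additional inequality $H_i\ge0$ can only enlarge the limit cone. It has no effect when the equation and the inequality are rescaled to the same function.

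## 4 Relationship with constraint qualifications

### 4.1 MPEC-CCP and MPEC-GMFCQ

Lemma 2.1 and Theorems 3.1 and 3.2 give the following.

**Corollary 4.1.** *MPEC-CCP holds at $x^*$ in every rescaling if and only if either $\mathcal M=\mathbb R^n$, or both MPEC-CCP and (3) hold. For $C^2$ constraints with nonzero active gradients, this happens if and only if $\mathcal M=\mathbb R^n$ or MPEC-GMFCQ holds.*

When $\mathcal M=\mathbb R^n$, every objective is M-stationary. Apart from this case, MPEC-GMFCQ is therefore the weakest rescaling-invariant CQ that implies MPEC-CCP for such $C^2$ systems.

### 4.2 Complementary regularity and quasinormality

Complementary regularity is invariant, and it holds whenever *some* rescaling satisfies MPEC-CCP. We now give a sufficient condition in terms of signs.

**Definition 4.1.** For a set $K$ of multipliers, $x^*$ is *$K$-quasinormal* if there are no $\gamma\in K\setminus\{0\}$ and $x^k\to x^*$ such that $\nabla F(x^*)^\top\gamma=0$ and $\gamma_jF_j(x^k)>0$ whenever $\gamma_j\ne0$. We speak of *two-sided quasinormality* if $K=N(x^*)\cup-N(x^*)$. We speak of *full quasinormality* if $K$ consists of all vectors supported on $E(x^*)$.

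The choice $K=N(x^*)$ is the MPEC version of quasinormality from [10]. Full quasinormality is Hestenes' condition [9] for the equations $F_j=0$, $j\in E(x^*)$. All three conditions are invariant under rescaling.

A *circuit* is a minimal set $C\subset E(x^*)$ whose gradients are dependent at $x^*$. A *circuit vector* is a vector $\nu$ whose support is a circuit and which satisfies $\nabla F(x^*)^\top\nu=0$.

**Lemma 4.2.** *Let $\nu$ be a circuit vector with support $C$, and let $x^*$ be $\{\nu,-\nu\}$-quasinormal. Then, near $x^*$, each $F_j$ with $j\in C$ vanishes wherever all the other $F_i$, $i\in C$, vanish.*

*Proof.* Otherwise, after possibly replacing $\nu$ by $-\nu$, there are $x^k\to x^*$ with $\nu_jF_j(x^k)>0$ and $F_i(x^k)=0$ for $i\in C\setminus\{j\}$. These $F_i$ have independent gradients. An arbitrarily small change of $x^k$ therefore makes $\nu_iF_i$ positive for all $i\in C$, a contradiction. □

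**Theorem 4.3.** *For $C^2$ constraints, two-sided quasinormality implies complementary regularity.*

*Proof.* Let $w\in\mathcal A^c$. Among the sequences $(x^k,\gamma^k)$ that certify this and have a constant sign vector for $\gamma^k$, choose one with the smallest support. If $\gamma^k$ has a bounded subsequence, then $w\in\mathcal M$.

Otherwise, we may assume that $\gamma^k/\|\gamma^k\|$ tends to an abnormal multiplier $\bar\gamma$. The usual Carathéodory reduction gives a circuit vector $\nu$, with support $C$, such that $\nu_i\bar\gamma_i>0$ on $C$. By (N1), $\nu\in N(x^*)$.

Fix $j\in C$. Lemma 4.2 and Hadamard's lemma express $F_j$ locally as a combination of the other $F_i$, $i\in C$, with $C^1$ coefficients. So there is a $C^1$ map $\nu(x)$, supported on $C$, with $\nu_j(x)=\nu_j$ and $\langle\nu(x),F(x)\rangle=0$. Differentiating gives

$$\nabla F(x)^\top\nu(x)=-\sum_{i\in C}F_i(x)\nabla\nu_i(x). \tag{6}$$

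In particular, $\nu(x^*)=\nu$, because $C$ is a circuit. For large $k$, set

$$\theta_k=\min_{i\in C}\frac{\gamma_i^k}{\nu_i(x^k)}>0,\qquad \hat\gamma^k=\gamma^k-\theta_k\nu(x^k).$$

Each entry of $\hat\gamma^k$ lies between zero and the corresponding entry of $\gamma^k$. Thus $\hat\gamma^k\in N(x^*)$ and $\hat\gamma^k\circ F(x^k)\to0$. For $i\in C$,

$$\theta_k|F_i(x^k)|\le|\gamma_i^kF_i(x^k)|/|\nu_i(x^k)|\to0.$$

By (6), $\nabla F(x^k)^\top\hat\gamma^k\to w$. The support of $\hat\gamma^k$ is strictly smaller, so a subsequence contradicts our choice. □

### 4.3 Rescalings that restore MPEC-CCP

Call the active gradients *graphic* if there are independent vectors $\xi_1,\dots,\xi_r$ such that, with $\xi_0=0$, each active gradient is a multiple of some $\xi_a-\xi_b$. This covers constraints whose linearizations are bounds and differences of variables. It also covers every system with at most three active constraints.

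In this subsection, all manifolds and functions are considered near the reference point.

**Lemma 4.4.** *Let $X_1,\dots,X_\ell$ be smooth submanifolds through the origin whose tangent spaces $T_i$ at the origin are coordinate subspaces. Suppose that each $X_i\cap X_k$ is a submanifold with tangent space $T_i\cap T_k$ there. Then a local diffeomorphism, with derivative $I$ at the origin, maps every $X_i$ onto $T_i$.*

*Proof.* Suppose that $X_i=T_i$ for $i<k$, and let $\pi_k$ be the coordinate projection onto $T_k$. Write $X_k=\{y+\theta(y):y\in T_k\}$, where $\theta:T_k\to T_k^\perp$ vanishes to second order at the origin.

For $i<k$, the projection $\pi_k$ maps $T_i$ into $T_k\cap T_i$. By the inverse function theorem, it maps $X_k\cap T_i$ locally onto $T_k\cap T_i$. Hence $\theta(T_k\cap T_i)\subset T_i$.

The map $y\mapsto y-\theta(\pi_ky)$ therefore preserves each $T_i$ with $i<k$. It also maps $X_k$ onto $T_k$ and has derivative $I$ at the origin. Induction completes the proof. □

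**Theorem 4.5.** *Let $F$ be $C^\infty$, with graphic active gradients at $x^*$. Full quasinormality holds if and only if, after a $C^\infty$ rescaling, all active constraints are linear in some smooth chart centered at $x^*$. In that case, the rescaled system satisfies MPEC-CCP at $x^*$.*

*Proof.* Suppose that the rescaled active constraints are $B\Phi(x)$, with $B$ a matrix and $\Phi$ a chart. Every linear relation among their gradients at $x^*$ then holds identically for the functions themselves. This gives full quasinormality. Moreover, $\nabla F^\phi(x)^\top N(x^*)$ is the image of a fixed closed cone under the invertible matrix $\nabla\Phi(x)^\top$, which is continuous in $x$. This gives MPEC-CCP.

Conversely, assume full quasinormality. By Lemma 4.2, an active constraint with zero gradient vanishes identically near $x^*$, so we may ignore it. Regard every other active constraint as an edge $ab$ of a multigraph on $\{0,\dots,r\}$, where $\nabla F_j(x^*)=c_j(\xi_a-\xi_b)$.

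For a set $S$ of edges, let $X_S$ be the common zero set of its constraints. By Lemma 4.2, a maximal subfamily with independent gradients already defines $X_S$. So $X_S$ is a manifold, and its tangent space $T_S$ at $x^*$ is the orthogonal complement of the gradients in $S$.

We construct smooth functions $P_0=0,P_1,\dots,P_r$, with $P_a(x^*)=0$ and $\nabla P_a(x^*)=\xi_a$, such that

$$P_a=P_b\ \text{ on }X_S\quad\text{whenever $S$ is connected and has $a,b$ among its vertices.} \tag{7}$$

Suppose that $P_0,\dots,P_{v-1}$ have been found. List the connected edge sets $S_1,\dots,S_\ell$ of the whole graph that contain the vertex $v$ and some smaller vertex. Let $a_i<v$ be a vertex of $S_i$.

The linear forms $\langle\xi_a-\xi_v,x-x^*\rangle$, $a\ne v$, are independent. Complete them to a coordinate system. Each $T_{S_i}$ is then a coordinate subspace, obtained by setting to zero the coordinates indexed by the vertices of $S_i$ other than $v$. Also, $X_{S_i}\cap X_{S_k}=X_{S_i\cup S_k}$. By Lemma 4.4, we may work in a chart in which $X_{S_i}=T_{S_i}$ for all $i$. Let $\pi_i$ be the coordinate projections onto these subspaces.

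Since $S_i\cup S_k$ is connected, (7) gives $P_{a_i}=P_{a_k}$ on $X_{S_i}\cap X_{S_k}$. Start with $P=\langle\xi_v,x-x^*\rangle$ and, for $k=1,\dots,\ell$, replace $P$ by

$$y\mapsto P(y)+(P_{a_k}-P)(\pi_ky).$$

Step $k$ makes $P=P_{a_k}$ on $X_{S_k}$. It does not change $P$ on $X_{S_i}$ for $i<k$, because $\pi_k$ maps that set into $X_{S_i}\cap X_{S_k}$. It does not change the value or the gradient at $x^*$, because $\xi_{a_k}-\xi_v$ annihilates $T_{S_k}$. The final function serves as $P_v$.

Now apply (7) to a single edge $j=ab$. The function $c_j(P_a-P_b)$ vanishes on $\{F_j=0\}$ and has the same gradient as $F_j$ at $x^*$. By Hadamard's lemma, it equals $e^{\phi_j}F_j$ near $x^*$ for a smooth $\phi_j$. Completing $P_1,\dots,P_r$ to a chart finishes the proof. □

The assumption on the gradients cannot be dropped, already with four active constraints. The obstruction is the cross-ratio of four lines, used by Whitney [14] as an obstruction to smooth triviality.

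**Example 4.1** (No rescaling satisfies MPEC-CCP). At $x^*=0\in\mathbb R^3$, consider

$$h=(x_1,x_2),\qquad H=x_1+x_2,\qquad G=x_1+(2+x_3)x_2 .$$

For fixed small $x_3$, these are four pairwise independent linear forms in $(x_1,x_2)$. A nontrivial relation among them at $x_3=0$ has at least three nonzero coefficients. Adjusting two of those gives a relation with the same signs for nearby $x_3$. Full quasinormality follows, and Theorem 4.3 gives $\mathcal A^c=\mathcal M=\mathbb R^2\times\{0\}$.

We claim that $\mathcal A_\phi=\mathbb R^3$ for *every* $C^1$ rescaling. Write the rescaled functions as $\tilde h_1,\tilde h_2,\tilde H,\tilde G$, with positive weights $\omega_1,\dots,\omega_4$. If $(\tilde h_1,\tilde h_2,\tilde H)$ or $(\tilde h_1,\tilde h_2,\tilde G)$ has rank three at points arbitrarily near the origin, the claim holds, since the three multipliers can be chosen freely.

Otherwise, in the chart $(\tilde h_1,\tilde h_2,x_3)$, both $\tilde H$ and $\tilde G$ are independent of the last coordinate. Along the $x_3$-axis, their gradients are then combinations of $\nabla\tilde h_1$ and $\nabla\tilde h_2$ with constant coefficients $\alpha_i$ and $\beta_i$. This means

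$$\omega_3=\alpha_1\omega_1=\alpha_2\omega_2,\qquad \omega_4=\beta_1\omega_1,\qquad (2+x_3)\omega_4=\beta_2\omega_2 .$$

The first relations make $\omega_2/\omega_1$ constant. The others then make $2+x_3$ constant, a contradiction.

Thus, for $f=x_3$, the origin is MPEC-AKKT in every rescaling, but is not complementary MPEC-AKKT. The example also shows that complementary regularity is strictly weaker than MPEC-CCP in some rescaling.

## 5 An algorithmic application

The relaxation of Kanzow and Schwartz [11] replaces the orthogonality in (1) by $\Phi_i(x;t)\le0$, where

$$\Phi_i(x;t)=\begin{cases}(H_i-t)(G_i-t)&\text{if }H_i+G_i\ge2t,\\ -\tfrac12\big((H_i-t)^2+(G_i-t)^2\big)&\text{otherwise.}\end{cases}$$

By [13, Theorem 5.5], limits of its KKT points are M-stationary under MPEC-CCP. For definable data, the invariant condition suffices. The use of tameness to obtain complementarity follows the Łojasiewicz argument of [6] for augmented Lagrangians.

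**Theorem 5.1.** *Let $t_k\downarrow0$, and let $x^k\to x^*$ be KKT points of the relaxed problems. Suppose that, near $x^*$, $f$ and $F$ are definable in an o-minimal structure on the real field (for instance, semialgebraic or analytic). Then $x^*$ is complementary MPEC-AKKT. It is therefore M-stationary under complementary regularity, and in particular if some $C^1$ rescaling satisfies MPEC-CCP.*

*Proof.* The relaxed constraint is equivalent to $\min\{H_i,G_i\}\le t$, so $x^*$ is feasible. Write the KKT equation as $\nabla f(x)+\nabla F(x)^\top\gamma=0$.

If $\min\{H_i,G_i\}<t$, the two entries of $\gamma$ for this pair are nonnegative multipliers of the bounds. If $\min\{H_i,G_i\}=t$, they are $-\rho_i(G_i-t)$ and $-\rho_i(H_i-t)$ with $\rho_i\ge0$, so their product is zero. For every $j$, one of the following therefore holds:

$$\gamma_j=0;\qquad F_j(x)=0;\qquad F_j(x)=-t\ \text{ and }\ \gamma_j<0. \tag{8}$$

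Hence $\gamma^k\in N(x^*)$ for large $k$, and $\gamma^k\circ F(x^k)\ge0$. It remains to prove that $\langle\gamma^k,F(x^k)\rangle\to0$.

Suppose that these numbers are at least $\varepsilon>0$ along a subsequence. Fix a small closed ball $B$ around $x^*$. Consider the values $t>0$ for which some $x\in B$ and $\gamma$ satisfy the KKT equation, (8), and $\langle\gamma,F(x)\rangle\ge\varepsilon$. They form a definable set accumulating at zero, which therefore contains an interval $(0,t_0)$.

By definable choice and the monotonicity theorem [7], after decreasing $t_0$ there is a $C^1$ selection $(x(t),\gamma(t))$ along which each $j$ satisfies one fixed alternative in (8). In every alternative,

$$\gamma_j(t)\,\frac{d}{dt}F_j(x(t))=\frac{\gamma_j(t)F_j(x(t))}{t}.$$

Consequently,

$$\frac{d}{dt}f(x(t))=-\frac{\langle\gamma(t),F(x(t))\rangle}{t}\le-\frac\varepsilon t .$$

So $f(x(t))\to\infty$ as $t\downarrow0$, contradicting the boundedness of $f$ on $B$. □

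The rescaling in the last assertion need not be known or definable. The theorem applies, for example, to the constraints of Example 4.1 above and of Examples 3.1 and 4.2 of [13], all of which violate MPEC-CCP.

## 6 Conclusions

The strength of MPEC-AKKT depends on the functions used to write the constraints. For $C^2$ systems with nonzero active gradients, a positive rescaling reduces it locally to the Fritz John condition. Adding the products $\gamma_jF_j(x)$ to the stopping test removes this dependence. By Theorem 3.3, the enlarged test with regular normals rejects only sequences that some rescaling would already reject.

Two questions remain open. We have no general description of $\bigcap_\phi\mathcal A_\phi$ outside the dimension range of Theorem 3.4. We also do not know exactly which gradient configurations can replace the graphic ones in Theorem 4.5.
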